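# How Many Neurons Must a Pivotal Auto-Encoder Normalize Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-normalizing ReLU (NeLU) of Goldenstein, Sulam and Romano lets one hidden layer denoise sparse signals without knowing the noise level. Unlike an ordinary activation, it couples all the neurons of the layer. We determine how far this coupling can be reduced. The signals lie in $\mathbb R^n$, have arbitrary amplitude, are $k$-sparse under an orthogonal transform, and are observed in white Gaussian noise. The hidden layer consists of groups of $b$ neurons, with unrestricted weights and any activation of polynomial growth on each group.

For $\log n\ll k\ll n$ there is a sharp threshold at $b=k$. If $b\ge(1+\varepsilon)k$, then $2n$ neurons attain the minimax rate at every noise level. If $b\le(1-\varepsilon)k$, then $e^{\Theta(k)}$ neurons are necessary and sufficient. For entrywise activations and $k$ a small constant fraction of $n$, we also show that covering a noise range of ratio $R$ takes width $\min\{R,2^k\}^{\Theta(1)}$, up to factors polynomial in $n$.

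**Index Terms.** Sparse auto-encoders, blind denoising, square root lasso, normalization, width lower bounds.

## I. Introduction

A sparse auto-encoder denoises its input by moving to a domain where the signal has few nonzero coefficients, suppressing the small ones, and moving back. In the simplest transform model, we observe

$$y=x+\sigma\xi,\qquad \|Wx\|_0\le k,\qquad \xi\sim\mathcal N(0,I_n),$$

where $W$ is orthogonal. Let $S_t(u)=\operatorname{sign}(u)(|u|-t)_+$. With $t=\sigma\sqrt{2\log(en/k)}$, the auto-encoder $W^{\mathsf T}S_t(Wy)$ has mean squared error $O(\sigma^2k\log(en/k))$, which is the minimax rate [2]. Its $n$ neurons act separately, but their bias depends on $\sigma$.

Goldenstein, Sulam and Romano [1] replace soft-thresholding by the NeLU activation

$$\hat z=\arg\min_z\ \|z-Wy\|_2+\lambda\|z\|_1. \tag{1}$$

They show that $\lambda$ is *pivotal*, meaning that it can be chosen without reference to $\sigma$. In exchange, every output of (1) depends on every neuron, through the norm of the residual.

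It is natural to try to improve on this. One could normalize within small groups of neurons, or look for an entrywise activation that becomes pivotal in a wider layer. To cover all such designs, we consider

$$f(y)=Ly+\sum_{j=1}^m\Phi_j(W_jy),\qquad W_j\in\mathbb R^{b\times n},\quad \Phi_j:\mathbb R^b\to\mathbb R^n. \tag{2}$$

Here $L$ is a linear skip connection, and $\Phi_j$ contains the biases, activation and decoder of the $j$th group. The width is $mb$. Entrywise activations have $b=1$, while (1) has $m=1$ and $b=n$.

**Our contribution.** We assume only that the $\Phi_j$ are Borel and grow at most polynomially, and we measure the worst-case error over all $k$-sparse signals.

1. *Groups smaller than $k$.* If $b<k$ and $m<e^{(k-b)^2/4k}$, then the only network (2) whose error tends to zero with $\sigma$ is the identity, up to a null set. For $b=1$ this holds whenever $m<2^{k+1}/(k+2)$ (Theorem 1).
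2. *Groups larger than $k$.* If $(1+\varepsilon)k\le b\le n$ and $\varepsilon k\ge12\log n$, then $\lceil n/b\rceil$ groups attain the minimax rate for all $\sigma$, with a constant depending on $\varepsilon$ (Theorem 4).
3. *Two noise levels.* An entrywise network that works at two levels of ratio $R$ needs $\log(m+n)\gtrsim\min\{k,\log R/\log(en/k)\}$ (Theorem 2). When $k$ is proportional to $n$, a bounded number of groups of size $(1-\varepsilon)k$ can cover only a bounded ratio (Theorem 3).
4. *A matching construction.* For $n\ge400$ and $k\le n/200$, an entrywise network of width polynomial in $n$ and $\min\{R,2^k\}$ attains the minimax rate throughout a range of ratio $R\le\infty$ (Theorem 5).

## II. Related work

### A. Pivotal estimation

Problem (1) is an instance of the square root lasso [3], which attains the rate $k\log(n/k)$ without knowledge of $\sigma$ [4]. Estimating $\sigma$ from an order statistic of the coefficients is also classical [5]. Theorem 4 applies these ideas group by group, and we include it to locate the threshold. These works, like [1], analyze particular estimators and give no lower bounds on architectures.

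### B. Blind denoising networks

Generalization across noise levels improves empirically when biases are removed [6], or when activations sort pairs of neurons [7]. The closest theoretical result is due to Bamberger, Heckel and Krahmer [8]. They prove that one hidden ReLU layer, of any width, cannot recover all $1$-sparse vectors from underdetermined measurements, whereas two hidden layers can. Their obstruction uses the homogeneity of the ReLU. Ours allows general activations, including multivariate ones, and quantifies the width.

### C. Lower bounds for shallow models

Eldan and Shamir [9] prove an exponential width bound with unrestricted weights, for a radial target under a specially designed distribution. A recent Gaussian counterpart [10] requires a bound on the norms of the neurons. Sums of the form (2) have been studied for universality [11] and for Sobolev approximation rates [12].

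The dimension count in Theorem 1 comes from algebraic complexity. Forbes and Shpilka [13, Sec. 6] show that a nonzero polynomial with few linearly independent partial derivatives has a monomial of small support. Consequently, a short sum of powers of linear forms is determined by its values on sparse vectors. We carry this principle to nonsmooth functions, and make it stable, by testing against measures with rational Fourier transforms.

We also use two standard facts: a diagonally dominant matrix has high rank [14], and mixed differences annihilate sums of ridge functions [15]. The activation in Theorem 5 is a series of Weierstrass–Mandelbrot type [16].

## III. Theory

We first fix the setting. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change from line to line.

**Assumption 1.** The transform $W$ is orthogonal, $1\le k<n$, and the noise is $\mathcal N(0,\sigma^2I_n)$.

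**Assumption 2.** Each $\Phi_j$ in (2) is Borel and is bounded in norm by some polynomial.

Both assumptions hold throughout. The polynomial only guarantees integrability and enters none of the bounds. We write $\mathcal F(m,b)$ for the resulting class of networks. It is invariant under orthogonal changes of coordinates, so we take $W=I$. Put $\Sigma_k=\{x:\|x\|_0\le k\}$ and define the normalized risk

$$\rho(f,\sigma)=\sigma^{-2}\sup_{x\in\Sigma_k}\mathbb E\|f(x+\sigma\xi)-x\|_2^2 .$$

The identity has $\rho=n$. The residual and the bias of $f$ are

$$g(y)=f(y)-y,\qquad g_\sigma(x)=\mathbb E\,g(x+\sigma\xi)=\mathbb Ef(x+\sigma\xi)-x .$$

The function $g_\sigma$ again has the form (2), with the same matrices $W_j$. By Jensen's inequality,

$$\|g_\sigma(x)\|_2^2\le\sigma^2\rho(f,\sigma)\qquad(x\in\Sigma_k). \tag{3}$$

The Fourier transform of a finite measure is $\hat\nu(\omega)=\int e^{\mathrm i\langle\omega,y\rangle}d\nu(y)$. The image of $\nu$ under a matrix $U$ has Fourier transform $t\mapsto\hat\nu(U^{\mathsf T}t)$.

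### A. Vanishing noise

Our first result requires much less than a bounded normalized risk. It asks only that the error vanish along some sequence of noise levels tending to zero.

**Theorem 1.** *Let $1\le b<k$, and set*

$$\ell=\Big\lfloor\frac{k+1-b}{2}\Big\rfloor+1,\qquad M(k,b)=\binom{k+1}{\ell}\Big/\binom{b+\ell-1}{\ell}.$$

*If $f\in\mathcal F(m,b)$ with $m<M(k,b)$, and $\liminf_{\sigma\to0}\sigma^2\rho(f,\sigma)=0$, then $f(y)=y$ almost everywhere. Moreover,*

$$M(k,b)\ge e^{(k-b)^2/4k},\qquad M(k,1)\ge\frac{2^{k+1}}{k+2}.$$

*Proof of Theorem 1.* Fix $S\subseteq[n]$ with $|S|=k+1$. The real homogeneous multilinear polynomials of degree $\ell$ in $(\omega_i)_{i\in S}$ form a space of dimension $\binom{k+1}{\ell}$. For such a polynomial $P$, the function $t\mapsto P(W_j^{\mathsf T}t)$ is a form of degree $\ell$ in $b$ variables. Its vanishing imposes at most $\binom{b+\ell-1}{\ell}$ linear conditions. Since $m<M(k,b)$, there is a nonzero $P_S$ with

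$$P_S(W_j^{\mathsf T}t)=0\qquad\text{for all }j\text{ and }t. \tag{4}$$

Let $Z$ be the nonempty open set of points in $(0,\infty)^n$ at which no $P_S$ vanishes, and fix $\zeta\in Z$. For $T\subseteq[n]$, let $\nu_T$ be the product measure whose $i$th factor is $e^{-\zeta_iu}\mathbf 1_{u>0}\,du$ for $i\in T$, and the unit mass at zero otherwise. Then

$$\hat\nu_T(\omega)=\prod_{i\in T}(\zeta_i-\mathrm i\omega_i)^{-1}.$$

Let $\sigma\to0$ along a sequence on which $\sigma^2\rho(f,\sigma)\to0$. We claim that

$$\int g_\sigma\,d\nu_T\to0\qquad\text{for every }T. \tag{5}$$

For $|T|\le k$ this follows from (3). For larger $T$ we use induction on $|T|$. Choose $S\subseteq T$ of size $k+1$. By multilinearity,

$$P_S(\zeta-z)=\sum_{B\subseteq S}c_B\prod_{i\in B}z_i,\qquad c_\emptyset=P_S(\zeta)\ne0.$$

Substituting $z=\zeta-\mathrm i\omega$ shows that the signed measure $\kappa=\sum_Bc_B\nu_{T\setminus B}$ satisfies

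$$\hat\kappa(\omega)=\mathrm i^\ell P_S(\omega)\,\hat\nu_T(\omega).$$

By (4), the image of $\kappa$ under every $W_j$ is zero. Since $\ell\ge2$, we also have $\nabla\hat\kappa(0)=0$, so $\kappa$ annihilates linear maps. Hence $\int g_\sigma\,d\kappa=0$. This expresses $\int g_\sigma\,d\nu_T$ through the integrals for smaller sets, with coefficients independent of $\sigma$, and (5) follows.

Now take $T=[n]$. We have $g_\sigma\to g$ at every Lebesgue point, and the functions $g_\sigma$ with $\sigma\le1$ share a polynomial bound. Dominated convergence gives

$$\int_{(0,\infty)^n}g(y)e^{-\langle\zeta,y\rangle}dy=0\qquad(\zeta\in Z).$$

By analyticity and uniqueness of the Laplace transform, $g=0$ almost everywhere on the positive orthant. For the other orthants, apply the same argument to $y\mapsto Df(Dy)$, where $D$ is a diagonal sign matrix.

It remains to estimate $M$. Put $d=k+1-b$ and $u_i=(d-2i)/(k+1+b)$, which lies in $[0,1)$ for $0\le i<\ell$. Since $\sum_{i<\ell}(d-2i)\ge d^2/4$ and $k+1+b\le 2k$,

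$$\log M(k,b)=\sum_{i=0}^{\ell-1}\log\frac{k+1-i}{b+i}=\sum_{i=0}^{\ell-1}\log\frac{1+u_i}{1-u_i}\ge2\sum_{i=0}^{\ell-1}u_i\ge\frac{d^2}{4k}.$$

Finally, $M(k,1)$ is the largest of the $k+2$ binomial coefficients that sum to $2^{k+1}$. ∎

*Remark 1.* Below this size, a network either does not denoise at all or has an error floor as $\sigma\to0$. The theorem extends to any invertible transform $W$, by applying the proof to $z\mapsto g_\sigma(W^{-1}z)$.

### B. Two noise levels

Theorem 1 does not say how soon the error floor appears. We now ask for good behavior at only two noise levels.

**Assumption 3.** There are $0<\sigma_0<\sigma_1$, with ratio $R=\sigma_1/\sigma_0$, such that $\rho(f,\sigma_0)\le n$ and $\rho(f,\sigma_1)\le n/4$.

Thus the network does no worse than the identity at the lower level, and gains about 6 dB at the higher one. When $k/n$ is small, $n$ soft-thresholding neurons meet either requirement separately. We write $\tau^2=\sigma_1^2-\sigma_0^2$.

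**Theorem 2.** *Let $1\le b\le k$, and let $f\in\mathcal F(m,b)$ satisfy Assumption 3. Then*

$$\log(m+n)+8b\log\frac{en}{b}\ \ge\ \min\Big\{\frac{k}{140},\ \frac{\log R}{8\log(en/k)}\Big\}.$$

*Proof of Theorem 2.* Denote the left side by $\Lambda$, and suppose that $\Lambda\le k/140$. Put

$$r=e^{2\Lambda}=(m+n)^2(en/b)^{16b}\ge e^{16b},\qquad h(x)=\mathbb E\|g(x+\sigma_0\xi)\|_2^2 .$$

After splitting its linear part into $n$ terms, $g$ is a sum of $m+n$ functions of at most $b$ linear forms each. Expanding the square, $h$ is a sum of $(m+n)^2$ terms $\Psi(Ux)$, where $U\in\mathbb R^{2b\times n}$ and $\Psi$ has polynomial growth. Assumption 3 and the triangle inequality in $L^2$ give

$$0\le h\le4n\sigma_0^2\ \text{ on }\Sigma_k,\qquad \mathbb Eh(\tau\xi)=\mathbb E\|g(\sigma_1\xi)\|_2^2\ge n\sigma_1^2/4. \tag{6}$$

We will move from the Gaussian measure to a measure on $\Sigma_k$, losing a factor of at most $r$ in the integral of $h$ at each step.

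*Step 1: test measures.* Let $q=\lceil n/b\rceil+1$. For a vector $v$ of nonnegative integers, let $\mu_v$ be the law of the vector with entries $\tau\sqrt{\Gamma_i/(q-1)}\,\xi_i$. Here the $\Gamma_i\sim\mathrm{Gamma}(v_i,1)$ are independent of each other and of $\xi$, and $\Gamma_i=0$ when $v_i=0$. With $a=\tau^2/(2q-2)$,

$$\hat\mu_v(\omega)=\prod_i(1+a\omega_i^2)^{-v_i},\qquad \mu_v*\mu_{v'}=\mu_{v+v'} .$$

Set $H(v)=\int h\,d\mu_v$. By (6), $H(v)\le4n\sigma_0^2$ whenever $\|v\|_0\le k$.

If $v_i=q$, the variable $V=\Gamma_i/(q-1)$ has $\mathbb EV^{-1}=1$ and $\mathbb E\log V\le\log\mathbb EV\le1/(q-1)$. Jensen's inequality yields

$$\mathbb E\big[V^{-1/2}e^{-u^2/2V}\big]\ge e^{-1/(2q-2)}e^{-u^2/2}.$$

Multiplying over the coordinates, the density of $\mu_{q\mathbf 1}$ is everywhere at least $e^{-b/2}$ times that of $\tau\xi$. Since $h\ge0$,

$$H(q\mathbf 1)\ge e^{-b/2}n\sigma_1^2/4. \tag{7}$$

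*Step 2: shrinking the support.* Suppose that $v$ has support $S$ of size $s>k$, and that

$$\|v\|_1\le3b(n/b)^{7.2}. \tag{8}$$

We show that some $v'$ satisfies

$$\|v'\|_0\le7s/8,\qquad\|v'\|_1\le2\|v\|_1,\qquad H(v)\le rH(v'). \tag{9}$$

Let $K=\lfloor r\rfloor+1$, so that $K\le2r\le r^{1.05}\le e^{s/64}$. For independent uniform subsets $A,B\subseteq S$, the size $|B\setminus A|$ is binomial with mean $s/4$. Hoeffding's inequality gives $\mathbb P(|B\setminus A|<s/8)\le e^{-s/32}$. By a union bound, there is a family of $K$ subsets with $|B\setminus A|\ge s/8$ for every ordered pair of distinct members.

Write $v_A$ for $v$ with the entries outside $A$ set to zero. Consider the $K\times K$ matrix, indexed by this family,

$$\mathbf H_{AB}=H(v_A+v_{S\setminus B})=\iint h(x+x')\,d\mu_{v_A}(x)\,d\mu_{v_{S\setminus B}}(x').$$

The contribution of a term $\Psi(Ux)$ to row $A$ depends linearly on the image of $\mu_{v_A}$ under $U$. That image has Fourier transform

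$$\hat\mu_v(U^{\mathsf T}t)\prod_{i\in S\setminus A}\big(1+a(U^{\mathsf T}t)_i^2\big)^{v_i}.$$

The first factor does not depend on $A$. The second is a polynomial of degree at most $2\|v\|_1$ in $2b$ variables. By (8), the images therefore span a space of dimension at most

$$\binom{2\|v\|_1+2b}{2b}\le\big(4e(n/b)^{7.2}\big)^{2b}\le(en/b)^{16b}.$$

Summing over the terms of $h$ gives $\operatorname{rank}\mathbf H\le r<K$.

Take a nonzero vector in the kernel of $\mathbf H$, and let $A$ index an entry of largest modulus. The corresponding row gives $\mathbf H_{AA}\le\sum_{B\ne A}\mathbf H_{AB}$. Since $\mathbf H_{AA}=H(v)$, some $B\ne A$ has $H(v)\le r\mathbf H_{AB}$. The vector $v'=v_A+v_{S\setminus B}$ vanishes on $B\setminus A$, so it satisfies (9).

*Step 3: iteration.* Start from $v=q\mathbf 1$, for which $\|v\|_1\le3b(n/b)^2$. If the support still exceeds $k$ after $j$ steps, then $(8/7)^j<n/k$, and hence $2^j\le(n/b)^{5.2}$. Thus (8) holds and we may take another step. After $J\le1+7.5\log(n/k)$ steps, the support has size at most $k$. Combining (6), (7) and (9),

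$$R^2\le16e^{b/2}r^J\le r^{J+1}.$$

Therefore $\log R\le(J+1)\Lambda\le8\Lambda\log(en/k)$. ∎

*Remark 2.* The rank bound does not involve the size of the individual terms of (2). For this reason, arbitrarily large weights that cancel one another cannot evade the theorem.

### C. A few large groups

Theorem 2 is uninformative when $b$ is close to $k$. A different argument covers this case when the number of groups is small.

**Theorem 3.** *Let $m\ge2$ and $b+m\le k$, and let $f\in\mathcal F(m,b)$ satisfy Assumption 3. Then*

$$\log_2R\le2+m\Big\lceil2m\log\frac{n-b}{k-b}\Big\rceil .$$

*Proof of Theorem 3.* Put $\beta(s)=\sup_{\Sigma_s}\|g_{\sigma_0}\|_2$. By (3), $\beta(k)\le\sqrt n\,\sigma_0$. Let $x$ be supported in a set $S$ of size $s>k$, and let $d=\lfloor(s-b)/m\rfloor\ge(s-b)/2m$.

We successively choose disjoint sets $D_1,\dots,D_m\subseteq S$ of size $d$, and vectors $u_1,\dots,u_m$. The vectors of $\ker W_j$ supported in $S\setminus(D_1\cup\dots\cup D_{j-1})$ form a space of dimension at least $s-(j-1)d-b\ge d$. This space projects onto $\mathbb R^{D_j}$ for some set $D_j$ of $d$ of the remaining coordinates. Choose $u_j$ in it with $u_j=-x$ on $D_j$.

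The mixed difference along $u_1,\dots,u_m$ annihilates every group. It also annihilates the linear term, because $m\ge2$. Hence

$$\sum_{A\subseteq[m]}(-1)^{|A|}\,g_{\sigma_0}\Big(x+\sum_{j\in A}u_j\Big)=0.$$

For $A\ne\emptyset$, the argument is supported in $S\setminus D_{\min A}$. Therefore $\beta(s)\le2^m\beta(s-d)$. Each application multiplies $s-b$ by at most $1-1/(2m)$, so

$$\beta(n)\le2^{mJ}\sqrt n\,\sigma_0,\qquad J=\Big\lceil2m\log\frac{n-b}{k-b}\Big\rceil .$$

For a lower bound, let $X\sim\mathcal N(0,\tau^2I)$ be independent of $\xi$, and let $Y=X+\sigma_0\xi$. Then $\mathbb E[X\mid Y]=\tau^2Y/\sigma_1^2$. Assumption 3 at $x=0$ and the Cauchy–Schwarz inequality give

$$\mathbb E\langle g_{\sigma_0}(X),X\rangle=\frac{\tau^2}{\sigma_1^2}\,\mathbb E\langle f(Y)-Y,Y\rangle\le-\frac{n\tau^2}{2}.$$

Thus $\beta(n)\ge\sqrt n\,\tau/2$. It follows that $\sqrt{R^2-1}\le2^{mJ+1}$, which implies the claim. ∎

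*Remark 3.* Let $k$ be proportional to $n$ and $b=\lfloor(1-\varepsilon)k\rfloor$. A layer of width $O(n)$ then has $m=O(1)$, so the noise ratio it can cover stays bounded as $n\to\infty$.

## IV. Computational algorithms

### A. Groups above the threshold

Cover $[n]$ by $\lceil n/b\rceil$ groups of exactly $b$ coordinates, allowing the last group to overlap the others. Each output coordinate is taken from one fixed group that contains it. The total width is at most $2n$. Put $\theta=\sqrt{2\log(en/k)}$.

> **Algorithm 1: Group thresholding**
>
> **Input:** the $b$ entries $y_i$ of one group.
>
> **Process:** let $s$ be the $\lceil(b-k)/2\rceil$th smallest of the $|y_i|$, and set $t=8b\,\theta s/(b-k)$.
>
> **Output:** the entries $S_t(y_i)$.

**Theorem 4.** *The following bounds hold for every $\sigma>0$.*

*(a) If $k+12\log n\le b\le n$, applying Algorithm 1 to each group gives*

$$\rho(f,\sigma)\le C\Big(\frac b{b-k}\Big)^2k\log\frac{en}k.$$

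*(b) If $\max\{16k\theta^2,100\log n\}\le b\le n$, applying NeLU with $\lambda^2=8\theta^2/b$ to each group gives $\rho(f,\sigma)\le Ck\log(en/k)$.*

*Proof of Theorem 4.* We verify the two conditions of Lemma 1 in Appendix A. Whatever the value of $x_i$, we have $\mathbb P(|y_i|\le u\sigma)\le0.8u$.

(a) Put $d=b-k$, and fix $d$ entries of the group where $x_i=0$. At least $d/2$ of them satisfy $|y_i|\ge s$. Hence $\mathbb Es^2\le2\sigma^2$, and $\mathbb Et^2\le128(b/d)^2\theta^2\sigma^2$.

If $t<\theta\sigma$, then at least $j=\lceil d/2\rceil$ entries of the group satisfy $|y_i|<\sigma d/(8b)$. This has probability at most

$$\binom bj\Big(\frac d{8b}\Big)^j\le(e/4)^{d/2}\le e^{-d/6}\le n^{-2}.$$

(b) Almost surely all $y_i$ are nonzero. Then $\hat z=y$ is not optimal in (1), because $\lambda^2b>1$. The optimality conditions therefore give $\hat z=S_t(y)$ with $t=\lambda\|y-\hat z\|_2>0$. Summing over the group,

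$$t^2=\lambda^2\sum_i\min\{y_i^2,t^2\}\le\lambda^2kt^2+\lambda^2\sigma^2\sum_i\xi_i^2 .$$

Since $\lambda^2k\le1/2$, we obtain $\mathbb Et^2\le16\theta^2\sigma^2$.

By Hoeffding's inequality, at least $b/2$ entries exceed $\sigma/2$ in modulus, except with probability $e^{-b/50}\le n^{-2}$. On this event, $t^2\ge4\theta^2\min\{\sigma^2/4,t^2\}$. As $t>0$ and $4\theta^2>1$, this forces $t\ge\theta\sigma$. ∎

### B. Entrywise activations

We next show that enough width can replace normalization entirely. For $R\in[1,\infty]$, put $J=\lfloor\log_2R\rfloor$, with $J=\infty$ when $R=\infty$, and define

$$\phi_R(t)=\sum_{j\in\mathbb Z,\ j\le J}\big(2^j\sin(2^{-j}t)-t\,\mathbf 1_{j\ge0}\big).$$

The series converges locally uniformly, and $|\phi_R(t)|\le1+|t|^3$.

**Theorem 5.** *Let $n\ge400$, $k\le n/200$ and $R\in[1,\infty]$. There is a network*

$$f(y)=y-\sum_{l=1}^ma_l\,\phi_R(\langle w_l,y\rangle),\qquad \log m\le C\big(\log n+\min\{k,\log R\}\big),$$

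*with $a_l,w_l\in\mathbb R^n$, such that $\rho(f,\sigma)\le Ck\log(en/k)$ for all $\sigma\in[1,R]$. If $R=\infty$, the bound holds for all $\sigma>0$.*

*Proof of Theorem 5.* We build a gate that detects whether the noise exceeds a given dyadic scale, and subtract the part of the input at each detected scale. All scales share the same directions $w_l$. Below, $y=x+\sigma\xi$ with $x\in\Sigma_k$ and $\sigma$ in the stated range, and $L^2$ norms refer to $\xi$.

*Step 1: the gate.* Take the $Q$ sets of size $N$ provided by Lemma 2 in Appendix A. For each such set $I$, toss independent coins with success probabilities $\sin^2(y_i/2)$, $i\in I$. Let $\chi^I(y)$ be the probability of at least $N/10$ successes. Let $\chi$ be the average of the $\chi^I$, and put $\chi_j=\chi(2^{-j}y)\in[0,1]$. Each $\chi^I$ is multilinear in $(\cos y_i)_{i\in I}$. Hence $\chi$ is a linear combination of at most $Q3^N$ functions $\cos\langle w,y\rangle$.

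After averaging over $\xi$, the coins remain independent. If $2^j\le\sigma$, each coin at scale $j$ succeeds with probability at least $(1-e^{-1/2})/2>0.196$. Hoeffding's inequality gives $\mathbb E(1-\chi_j)\le e^{-N/60}\le1/n$, so

$$\|1-\chi_j\|_{L^2}\le n^{-1/2}\qquad(2^j\le\sigma). \tag{10}$$

Now let $2^j\ge2^9\sigma$, and suppose that $|I\cap\operatorname{supp}x|\le N/20$. Reaching $N/10$ successes requires at least $N/20$ successes off the support. Each of these has probability at most $(\sigma/2^{j+1})^2$. Therefore

$$\mathbb E\chi^I(2^{-j}y)\le2^N(\sigma/2^{j+1})^{N/10}=(2^{9-j}\sigma)^{N/10}\le(2^{9-j}\sigma)^4 .$$

The remaining sets make up a fraction at most $1/R$ of the family. Thus $\|\chi_j\|_{L^2}\le\min\{1,(2^{9-j}\sigma)^2\}+1/R$ for every $j$. For finite $R$, we have $\sum_{j\le J}2^j/R\le2\le2\sigma$, and for $R=\infty$ this term is absent. Consequently,

$$\sum_{j\le J}2^j\|\chi_j\|_{L^2}\le C\sigma. \tag{11}$$

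*Step 2: a bounded approximation of the identity.* Let $p=\lceil\log(en/k)\rceil$, and let $T_p$ be the Taylor polynomial of $\arcsin$ of degree $2p-1$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. It follows that, for all real $u$,

$$|T_p(\sin u)|\le\pi/2,\qquad|u-T_p(\sin u)|\le2|u|^{2p+1}.$$

The second bound follows from the tail of the series when $|u|\le\pi/2$, and from the first bound otherwise. Define

$$\psi(t)=4\sqrt p\;T_p\Big(\sin\frac t{4\sqrt p}\Big),\qquad\psi_j(t)=2^j\psi(2^{-j}t),\qquad\Delta_j=\psi_{j+1}-\psi_j .$$

Both $|\psi_j|$ and $|\Delta_j|$ are at most $C\sqrt p\,2^j$. Since $\mathbb E\xi_i^{4p+2}=(4p+1)!!\le(5p)^{2p}$ and $(5/16)^p\le k/n$,

$$\|\sigma\xi_i-\psi_j(\sigma\xi_i)\|_{L^2}\le2\sigma\,(\sigma/2^j)^{2p}\,k/n. \tag{12}$$

*Step 3: the network.* Set

$$f_i(y)=y_i-\sum_{j\le J}\chi(2^{-j}y)\,\Delta_j(y_i). \tag{13}$$

The function $\Delta_0$ is a linear combination of at most $2p$ sines. By the product-to-sum formula,

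$$G(y):=\chi(y)\big(\Delta_0(y_i)\big)_{i\le n}=\sum_{l=1}^ma_l\sin\langle w_l,y\rangle,\qquad m\le4pnQ3^N .$$

Because $\Delta_0(t)=O(|t|^3)$ near zero, the differential of $G$ vanishes at the origin. That is, $\sum_la_l\langle w_l,y\rangle=0$ for all $y$. Hence

$$\sum_la_l\phi_R(\langle w_l,y\rangle)=\sum_{j\le J}2^jG(2^{-j}y)=y-f(y).$$

So (13) has the stated form, and Lemma 2 gives the bound on $m$.

*Step 4: the risk.* On the support of $x$, (11) gives $\|f_i(y)-x_i\|_{L^2}\le C\sqrt p\,\sigma$.

Off the support, choose $j_0\le J$ with $2^{j_0}\le\sigma<2^{j_0+1}$. Since $\sum_{j\le j_0}\Delta_j=\psi_{j_0+1}$,

$$f_i(y)=\big(y_i-\psi_{j_0+1}(y_i)\big)+\sum_{j\le j_0}(1-\chi_j)\Delta_j(y_i)-\sum_{j_0<j\le J}\chi_j\Delta_j(y_i).$$

By (12), the first and third terms have $L^2$ norm at most $C\sigma k/n$. By (10), the second has norm at most $C\sigma\sqrt{p/n}$. Summing the squared errors over all coordinates,

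$$\rho(f,\sigma)\le C(kp+k^2/n+p)\le Ck\log(en/k).\qquad∎$$

*Remark 4.* This network is meant to show that the lower bounds are tight. Its weights are untied, and its hidden code need not be sparse.

### C. Matching bounds

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $k/\log n\to\infty$ and $k/n\to0$. Let $m^*(b)$ be the least $m$ for which some $f\in\mathcal F(m,b)$ has $\rho(f,\sigma)\le n/4$ for all $\sigma>0$. For large $n$,*

$$e^{\varepsilon^2k/4}\le m^*(b)\le e^{Ck}\qquad\text{if }1\le b\le(1-\varepsilon)k,$$

$$m^*(b)\le\lceil n/b\rceil\qquad\text{if }(1+\varepsilon)k\le b\le n .$$

*Both upper bounds are attained with $\rho=O_\varepsilon(k\log(n/k))$.*

*Proof.* The lower bound is Theorem 1, since the identity has $\rho=n$. The upper bounds follow from Theorems 5 and 4(a), because $k\log(en/k)=o(n)$. ∎

**Corollary 2.** *Fix a sufficiently small $\delta>0$, let $k=\lfloor\delta n\rfloor$, and let $n$ be large. For $R>1$, let $m^*_R$ be the least width of an $f\in\mathcal F(m,1)$ with $\rho(f,\sigma)\le n/4$ for all $\sigma\in[1,R]$. Then, with constants depending only on $\delta$,*

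$$\log(m_R^*+n)\asymp\log n+\min\{k,\log R\}.$$

*Proof.* Theorem 5 gives the upper bound, provided that $C\delta\log(e/\delta)\le1/4$. The lower bound follows from Theorem 2 with $b=1$, since $\log(en/k)$ is bounded and $\log(m+n)\ge\log n$. ∎

## V. Conclusion

We have determined how far the normalization in the pivotal auto-encoder of [1] can be localized, for orthogonal transforms, white Gaussian noise and $\log n\ll k\ll n$. Groups of $(1+\varepsilon)k$ neurons retain the minimax rate at every noise level, at linear width. With groups of $(1-\varepsilon)k$ neurons, every choice of weights and polynomially bounded activations requires exponential width.

Three gaps remain. Theorems 1 and 4 do not determine the width inside the window $b=k\pm o(k)$. For finite $R$ and $k=o(n)$, Theorems 2 and 5 differ by a factor $\log(en/k)$ in the exponent. For finite $R$ and groups just below the threshold, with $k$ proportional to $n$, Theorem 3 gives only $m\gtrsim\min\{k,\sqrt{\log R}\}$. Our constants are not optimized, so the bounds for finite $R$ should be read as asymptotic statements.

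## Appendix A. Lemmas

**Lemma 1.** *Let $y=x+\sigma\xi$ with $x\in\Sigma_k$, and let $\theta=\sqrt{2\log(en/k)}$. Suppose that the thresholds $t_i\ge0$, which may depend on $y$, satisfy*

$$\mathbb Et_i^2\le A\theta^2\sigma^2,\qquad\mathbb P(t_i<\theta\sigma)\le n^{-2}$$

*for some $A\ge1$. Then $\sum_i\mathbb E(S_{t_i}(y_i)-x_i)^2\le CAk\theta^2\sigma^2$.*

*Proof.* On the support, $|S_{t_i}(y_i)-x_i|\le\sigma|\xi_i|+t_i$. These coordinates contribute at most $2k(1+A\theta^2)\sigma^2$. Off the support,

$$S_{t_i}(y_i)^2\le\sigma^2(|\xi_i|-\theta)_+^2+\sigma^2\xi_i^2\,\mathbf 1_{t_i<\theta\sigma}.$$

The standard normal density satisfies $\varphi(\theta+u)\le e^{-\theta^2/2}\varphi(u)$ for $u\ge0$, so the first term has mean at most $\sigma^2k/n$. By the Cauchy–Schwarz inequality, the second has mean at most $\sqrt3\,\sigma^2/n$. Summing over $i$ proves the lemma. ∎

**Lemma 2.** *Let $n\ge400$, $k\le n/200$ and $R\in[1,\infty]$. There are sets $I_1,\dots,I_Q\subseteq[n]$, of a common size $N\ge60\log n$, with*

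$$N+\log Q\le C(\log n+\min\{k,\log R\}),$$

*such that for every $S$ with $|S|\le k$, at most $Q/R$ of them satisfy $|I\cap S|>N/20$.*

*Proof.* Let $N_0=\lceil60\log(nR)\rceil$, which is infinite when $R=\infty$. If $N_0>20k$, take a single set of size $N=\max\{20k,\lceil60\log n\rceil\}\le\min\{n,N_0\}$. It meets every $S$ in at most $N/20$ points, and the size bound holds.

Otherwise, $\log R\le k$. Take $Q=\lceil nR\rceil$ independent uniform sets of size $N=N_0$. For a fixed $S$ and $j=\lceil N/20\rceil$,

$$\mathbb P(|I\cap S|\ge j)\le\binom Nj\Big(\frac kn\Big)^j\le(e/10)^j\le e^{-N/20}\le(nR)^{-3}.$$

The probability that this happens for at least $n$ of the sets is at most $Q^n(nR)^{-3n}<2^{-n}$. A union bound over $S$ gives a family in which every $S$ has fewer than $n\le Q/R$ exceptions. ∎
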